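# When Do Private Channels among Colluders Defeat Crash-Tolerant Consensus?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study synchronous consensus among $n$ rational agents, up to $f\ge1$ of which crash, when colluders can confer privately between rounds. As in the model of Bei, Chen and Zhang, colluders share a favorite value and deviate only in ways that never endanger consensus. Those authors stated that, with three or more values, private channels rule out every protocol, already for two colluders and one crash. We determine the exact boundary. For unrestricted strict preferences and any coalition size $c\ge2$, a resilient protocol exists if and only if $f=1$, or there are two values and $n\ge 2f-1$. In particular, the earlier statement fails for one crash. For single-peaked preferences over any number of values, $n\ge2f-1$ remains necessary. It is sufficient when $c+f<n$, and $n\ge2f+1$ is sufficient for every $c$. The protocols are deterministic and use no cryptography.

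## 1 Introduction

Synchronous consensus can tolerate any number of crashes if the participants follow their instructions. Participants who care about the outcome may not do so. Bei, Chen and Zhang [5] call a protocol *$(c,f)$-resilient* if it tolerates $f$ crashes and no group of at most $c$ like-minded agents has a deviation that always preserves consensus and sometimes improves the outcome for one of them.

Their paper ends with a negative result. If colluders may talk privately between rounds, then, by [5, Theorem 5], no $(2,f)$-resilient protocol exists for $n\ge3$, $f\ge1$ and at least three values. A protocol designer can rarely prevent such talk, so this would be a serious limitation. We ask what private channels actually cost: for which numbers of agents, crashes and values can they be tolerated?

An example shows the two things that a private channel gives to colluders. Agent 1 broadcasts a proposal that agents 2 and 3 dislike, and crashes after reaching only agent 2. On its own, agent 2 dares not deny the message, because agent 1 may be alive to expose it. But agent 3 can tell it that the broadcast was incomplete, and then the denial is safe. This attack disappears if agent 1 writes to a single agent in that round, since the colluders have nothing to compare.

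Now suppose that agent 2 is to relay the proposal to agent 3, and crashes in that round. Agent 3 knew the message in advance, and it notices at once that its partner is gone. It can therefore choose whether the message arrived. No scheduling prevents this. A message that can tip the outcome must travel between agents who disagree, and a protocol needs enough disagreeing agents to outlast the crashes.

We show that this requirement gives the exact answer. Our contributions, all for colluders with private channels, are the following.

- **One crash is always tolerable.** A two-round protocol is $(c,1)$-resilient for all $c$ and all preferences. This refutes the case $f=1$ of [5, Theorem 5].
- **With two values, half of the agents may crash.** If $n\ge2f-1$, a deterministic protocol with $O(nf)$ rounds is $(c,f)$-resilient for every $c$. The same protocol handles single-peaked preferences over any number of values, provided that in addition $c+f<n$ or $n\ge2f+1$.
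- **No protocol tolerates more.** In a failure-free run of a $(2,f)$-resilient protocol, $f-1$ agents with one favorite cannot prevail when all the others share another. This gives $n\ge2f-1$. It also gives a new proof of the impossibility in [5] for $f\ge2$.

For unrestricted preferences these results settle every case with $c\ge2$ (Theorem 4). For single-peaked preferences over three or more values, we leave open the case $n\in\{2f-1,2f\}$ with $f\ge2$ and $c\ge n-f$.

### 1.1 Related work

The closest work is [5]. We take from it the model, the solution concept, and the device of punishing an inconsistent report by an invalid decision. The two deviations in Lemma 6 also appear in its impossibility proof. That theorem has been quoted in later work, including its one-crash case [13], and we know of no positive result for its private-channel model. Our proofs do not depend on any result of [5].

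Abraham et al. [1] study coalitions together with faults in secret sharing and multiparty computation, and Afek et al. [2] give building blocks for networks of rational agents. Halpern and Vilaça [9] allow deviations that risk the failure of consensus. They rule out ex post equilibria for fair consensus with one crash, and construct equilibria under a prior on failures. Afek et al. [3] separate binary from multi-valued consensus against $n-1$ colluders, in a model with expected utilities and no crashes. Ranchal-Pedrosa and Gramoli [13] prove bounds for partially synchronous systems in which colluders profit from disagreement.

The median rule and its strategy-proofness on single-peaked preferences go back to Black [6] and Moulin [11]. Analyzing such rules one binary cut at a time is standard; see Nehring and Puppe [12]. Agreement on medians and rankings has been studied against Byzantine faults [10, 15], where the aim is an approximately correct outcome. Our lower bound changes one message at a time, as do the classical round lower bounds [4, 7].

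**Paper organization.** Section 2 gives the model. Section 3 presents the two protocols. Section 4 proves the lower bounds and the classification. Section 5 lists open problems.

## 2 Modeling consensus with crash failures and private channels

### 2.1 System model

The agents are $\Pi=\{1,\dots,n\}$, and $1\le f\le n-1$. In each round an agent sends messages to any agents it chooses, then receives that round's messages, and then may decide. It decides at most once.

A *failure pattern* $F$ is a set of triples $(i,j,r)$ with $i,j\in\Pi$ and $r\ge1$. A round-$r$ message from $i$ to $j$ is delivered exactly when $(i,j,r)\in F$. If a triple $(i,j,r)$ is missing, so are all triples of sender $i$ in later rounds. Agent $i$ is *alive in round $r$* if $(i,j,r)\in F$ for every $j$. It *crashes* in the first round in which it is not alive, and it is *correct* if there is no such round. Exactly the agents alive in a round carry out its receiving and deciding steps. All patterns have at most $f$ faulty agents.

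The values are $V=\{1,\dots,k\}$, with $k\ge2$. The *type* of agent $i$ is a complete and transitive preference on $V$ with a unique best value $v_i$, its *peak*. Types are drawn from a *domain*, which contains types with at least two different peaks.

The *unrestricted domain*, used in [5], consists of all strict orders. A domain is *single-peaked* if each type weakly prefers $x$ to $y$ whenever $x$ lies between its peak and $y$. Every domain with $k=2$ is single-peaked. So is the domain in which agents care only whether their own peak wins.

### 2.2 Rational consensus with private channels

**Definition 1 (consensus protocol).** A protocol solves consensus if, for every failure pattern and type vector, every correct agent decides (Termination), no two agents decide differently, even if faulty (Uniform Agreement), and the decision is the peak of some agent (Validity).

An agent may also decide a symbol $\top\notin V$ as a punishment.

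A set $C$ of *colluders* know each other's types, and the other agents are *honest*. After the messages of round $r$ are delivered, the colluders alive in round $r$ pool their states over the *private channel*. In particular, they learn which colluders are alive. A *deviation* prescribes their decisions and next messages as arbitrary functions of this pooled information. It is *legal* if, for every failure pattern and type vector, Termination and Uniform Agreement hold and nobody decides $\top$.

**Definition 2 (resilience).** A set $C$ can *manipulate* a protocol if there are a legal deviation, a failure pattern, and a type vector giving all of $C$ the same peak, such that some correct colluder strictly prefers the decision with the deviation to the decision without it. A consensus protocol is *$(c,f)$-resilient* if no set of at most $c$ agents can manipulate it.

From now on, resilience always refers to colluders with private channels. An *honest run* is a run in which nobody deviates.

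### 2.3 Remarks on the solution concept

**Remark 1 (On validity under deviations).** Acting as another type counts as legal in [5, proof of Theorem 1], even though the pretended peak might then be decided. We therefore do not require a deviation to satisfy Validity for the true types. Requiring it would only remove deviations, so our protocols would remain resilient. Theorem 3 and Corollary 9(a) would also stand, because the deviations behind them preserve Validity. Parts (b) and (c) of Corollary 9 use the convention of [5].

**Remark 2 (On randomization).** We state the lower bounds for deterministic protocols. They also apply to randomized protocols that solve consensus for all values of the random bits, if a manipulation must be legal for all values and profitable for some. One fixes the bits and lets colluders share theirs; the deviations in Section 4 are legal whatever the bits are.

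## 3 Consensus protocols that resist private channels

### 3.1 Alg-Relay: a $(c,1)$-resilient protocol for every domain

Alg-Relay has two rounds.

1. Agent 1 sends $v_1$ to agent 2 and to nobody else. Agent 2 sets $w$ to the value received, or to $v_2$ if it receives none. At the end of the round, agent 1 decides $v_1$ and agent 2 decides $w$.
2. Agent 1 broadcasts $v_1$ and agent 2 broadcasts $w$. Every other agent decides the value from agent 2 if it receives one, and otherwise the value from agent 1.

**Theorem 1.** *Alg-Relay is $(c,1)$-resilient for every $c$, every $n\ge2$ and every domain.*

**Proof.** Suppose first that $(1,2,1)\notin F$. Then agent 1 crashes without deciding, all other agents are correct, and the honest run decides $v_2$. A coalition containing agent 2 already gets its peak. Against any other coalition, agent 2 still decides $v_2$, so a legal deviation cannot change the outcome.

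Now suppose that $(1,2,1)\in F$. One of agents 1 and 2 is correct, so the honest run decides $v_1$. We may assume that agent 1 is honest. If it is alive in round 1, it decides $v_1$, and legality forces everyone else to do so. If it crashes in round 1, let $F^*$ be the pattern in which it is alive in round 1 and delivers nothing afterwards. Its only round-1 message is delivered in both patterns. Hence all other agents behave identically under $F$ and $F^*$, whatever they share privately. Under $F^*$ agent 1 decides $v_1$, so they decide $v_1$ under both. ∎

This contradicts [5, Theorem 5] for $f=1$. In case (1) of that proof, agent 3 receives nothing from agent 1 in some round and concludes that agent 1 has crashed. The inference is valid only if agent 1 was due to write to agent 3 in that round. The model of [5] does not require this, and in round 1 of Alg-Relay it is false.

### 3.2 Alg-Retract: a protocol for single-peaked domains and $n\ge2f-1$

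Throughout this section the domain is single-peaked, $n\ge2f-1$, and $m=\lfloor n/2\rfloor$. Thus $n-f\ge m$. If $n\ge2f+1$, then $n-f\ge m+1$.

#### 3.2.1 Description of Alg-Retract

Each agent has an interval of values that it currently accepts. It starts by accepting everything. The agents then take turns retracting their intervals toward their peaks. An agent must keep its interval in contact with those of the agents it hears, and must leave at most $m$ of their peaks on either side. It announces only whom it heard, and everybody computes its new interval from that.

Each agent $h$ keeps a recorded peak and a recorded interval $I_i$ for every agent $i$, including itself. Agents send the prescribed messages to themselves as well, keep sending after they decide, and ignore ill-formed or unscheduled messages.

> **Alg-Retract, for agent $h$**
>
> **Round 1.** Broadcast $v_h$. Record the peaks received, using 1 for a missing peak. Set $I_i=V$ for all $i$.
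>
> **Passes.** Perform $f+1$ passes. A pass consists of the turns of $j=1,\dots,n$, and the turn of $j$ has two rounds.
>
> - *Ping round.* Send a ping to $j$ and nothing to anyone else.
> - *Report round.* Broadcast a heartbeat. If $h=j$, also broadcast a *report*, the set of agents whose pings arrived.
> - On receiving $j$'s report $H$, replace $I_j$ by the smallest interval that contains $j$'s recorded peak, meets $I_i$ for every $i\in H$, and has at most $m$ of the recorded peaks of agents in $H$ strictly to its left and at most $m$ strictly to its right.
>
> **Closing turn.**
>
> - *Ping round, numbered $X$.* Ping every agent. If $I_h$ is a single value, decide it at the end of this round.
> - *Report round $X+1$.* Broadcast as a report the set of agents whose pings arrived. Let $T_h$ be the intersection of the reports received, and let $J_h=\bigcap_{i\in T_h}I_i$. If undecided, decide the point of $J_h$ nearest to $v_h$, or $\top$ if $J_h$ is empty.
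>
> **Check.** At the end of every report round, before any other decision, an undecided agent decides $\top$ if a report it received omits an agent that it heard from in that round.

The update is well defined. The new left endpoint is the minimum of $j$'s recorded peak, the right endpoints of the $I_i$ with $i\in H$, and, if $|H|>m$, the $(m+1)$-th smallest recorded peak in $H$. The right endpoint is symmetric.

A *cut* divides $V$ into a *low side* $\{1,\dots,x-1\}$ and a *high side* $\{x,\dots,k\}$, where $2\le x\le k$. The formula for the endpoints gives the following rule.

> **(∗)** The updated $I_j$ lies within a given side of a cut if and only if $j$'s recorded peak is on that side, at most $m$ agents of $H$ have recorded peaks on the other side, and no agent of $H$ has its recorded interval within the other side.

#### 3.2.2 Properties of honest runs

Fix a cut. An agent belongs to the side containing its peak, and it is *firm* if its interval lies within that side. We inspect the run at the end of round 1 and at the end of each turn of the passes. An agent is *live* at such a time if it is alive in the round just ended.

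**Lemma 1.** *At each of these times in an honest run:*

*(a) All live agents have the same records of all live agents, and the recorded peaks of live agents are true.*

*(b) No two live agents on opposite sides are both firm.*

*(c) If a live agent is firm, at most $m$ live agents are on the other side.*

*Moreover, every later report of a firm agent leaves it firm.*

**Proof.** The claims hold after round 1, when nobody is firm. Let $A$ and $A'$ be the live sets before and after a turn of $j$. If $j$ sends a report $H$, then $A'\subseteq H\subseteq A$.

If $j$ was firm, then (b), (c) and $H\subseteq A$ give the conditions of (∗), so it stays firm. If $j\notin A'$, no record of a live agent changes. If $j\in A'$, its report reaches every live agent, and they all compute the same update. This gives (a). If $j$ is then firm, (∗) and $A'\subseteq H$ give (b) and (c). ∎

Let $A_0$ be the live set after the last pass, and let $A_1\subseteq A_0$ be the set of agents alive in round $X$.

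**Lemma 2.** *In an honest run, every cut has a* winning side *such that all agents of $A_0$ on that side are firm and at most $m$ agents of $A_0$ are on the other side.*

**Proof.** Some pass contains no crash. During it the live set is a fixed nonempty set $A\supseteq A_0$, and every report equals $A$.

Some agent of $A$ is firm at the end of this pass. Otherwise, by Lemma 1, none was firm at any time during it. But an agent on a side containing at least half of $A$ faces at most $m$ opponents, so by (∗) it would have become firm in its turn.

Call the side of a firm agent winning. By Lemma 1, at most $m$ agents of $A$ are on the other side, and none of them was firm during the pass. By (∗), every agent of $A$ on the winning side is firm after its turn, and it stays firm. ∎

**Lemma 3.** *Alg-Retract solves consensus. Moreover, suppose that an honest run decides $x$ and that some correct agent has a peak smaller than $x$. Then:*

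*(a) There is an agent $p\in A_0$ with $I_p\subseteq\{x,\dots,k\}$ whose round-$X$ ping reaches every agent of $A_1$.*

*(b) If $n\ge2f+1$, some correct agent has a peak at least $x$.*

**Proof.** An agent heard in a report round was alive in the preceding ping round, so the check never fires. Every agent $h$ alive in round $X+1$ has
$$A_1\subseteq T_h\subseteq A_0 .$$
By Lemma 1(b), applied to every cut, the intervals of $A_0$ meet pairwise. They therefore have a common point, so $J_h\ne\emptyset$. This gives Termination.

An interval that was never updated equals $V$ and constrains no update. By induction, both endpoints of every updated interval are peaks. The intervals of $A_0$ have all been updated. A decision is either the decider's peak or an endpoint of one of them, which gives Validity.

For Uniform Agreement, we first show that the decisions of round $X+1$ lie on the same side of every cut. There are two cases.

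*Case 1: $A_1$ contains an agent of the winning side.* This agent is firm and belongs to every $T_h$. So all these decisions are on the winning side.

*Case 2: $A_1$ contains no such agent.* Then $|A_1|\le m\le n-f$, so all $f$ crashes have occurred by round $X$. Every agent of $A_1$ is correct and receives the reports of all of $A_1$. Thus all the $T_h$ equal one set $T$. If $T$ contains an agent of the winning side, we conclude as in Case 1. Otherwise every interval of $T$ meets the losing side, and hence so does their nonempty intersection. Every decider's peak is on the losing side too, so the nearest point of the intersection is on that side.

An agent $p$ that decides in round $X$ lies in $A_1$ and has $I_p=\{v_p\}$. Every $J_h$ then equals $\{v_p\}$. Two such agents agree because their intervals meet. This completes Uniform Agreement. It also shows that the decision lies in the interval of every agent of $A_1$.

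For (a), let $q$ be correct with $v_q<x$, and take the cut between $x-1$ and $x$. In Case 1, take $p\in A_1$ on the winning side. It is firm and $x\in I_p$, so $I_p$ lies within the high side. All its pings arrive. In Case 2, $x$ is the point of $J_q$ nearest to $v_q<x$, so it is the left endpoint of $I_p$ for some $p\in T_q$. Since $q$ received the reports of all of $A_1$, each agent of $A_1$ received $p$'s ping.

For (b), there are at least $m+1$ correct agents, so one of them is on the winning side of this cut. It is firm and its interval contains $x$, so its peak is at least $x$. ∎

#### 3.2.3 Proof of resilience

Colluders may declare false peaks, claim pings that never came, send different reports to different agents, or fall silent. We show that none of this moves the decision toward them. The one lie that could help is to deny an opponent's ping, and that lie is illegal.

**Lemma 4.** *Consider a run under a legal deviation, and a turn, possibly the closing one. Suppose that the ping of an honest agent $p$ reaches every addressee that is alive in the ping round. Let $h$ be honest, alive in the report round, and undecided at its start. Then every report that $h$ receives in this turn contains $p$.*

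**Proof.** Suppose that $h$ receives a report omitting $p$. If $h=p$, the check makes $h$ decide $\top$, contrary to legality. So let $h\ne p$.

The report's author is an addressee alive in the ping round. It received $p$'s ping, so $p$ was alive in all earlier rounds. Change the pattern by making $p$ correct; this adds no crash. Every agent other than $p$ that is alive in the ping round receives the same messages as before up to the end of that round. The same colluders are alive, so their pooled information is unchanged too.

Hence $h$ is still undecided and receives the same report. It now also hears from $p$ in the report round, and decides $\top$. This contradicts legality. ∎

Fix a legal deviation, a failure pattern, a type vector, and a cut that has the true peaks of all colluders on its low side. Call an agent *low* or *high* according to its true peak. All high agents are honest. Call an interval low or high if it lies within that side.

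Fix an honest agent $h\in A_0$. Write $I_i$ for $h$'s records in the honest run, and $I'_i$ for its records at the same time in the run with the deviation.

**Lemma 5.** *After round 1 and after each turn of the passes, for every agent $i$:*

*(a) if $I_i$ is high, then $I'_i$ is high;*

*(b) if $I'_i$ is low, then $I_i$ is low.*

**Proof.** Initially all the intervals equal $V$. Consider a turn of $j$, in which only the record of $j$ can change.

If $h$ receives no report in the honest run, the failure pattern blocks it in both runs, and nothing changes. If $h$ receives a report only in the honest run, then $j$ is a colluder and hence low. Claim (a) is then vacuous for $j$. Claim (b) persists because $I'_j$ is unchanged and, by Lemma 1, a low $I_j$ stays low.

It remains to treat the case in which $h$ receives $H$ in the honest run and $H'$ in the other. All agents of $H$ were alive in round 1. So in both runs $h$ has recorded the true peaks of the high agents in $H$.

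*Case 1: $j$ is high.* Claim (b) is vacuous, since $I'_j$ contains $v_j$. Agent $j$ is honest, and in the honest run it receives every ping that the pattern permits. Thus $H'\subseteq H$.

Suppose that the new $I_j$ is high. By (∗), $H$ has at most $m$ low agents and no agent $i$ with $I_i$ low. Any agent of $H'$ with a low recorded peak is truly low, so there are at most $m$ of these. By the induction hypothesis (b), no $i\in H'$ has $I'_i$ low. By (∗), the new $I'_j$ is high.

*Case 2: $j$ is low.* Claim (a) is vacuous. Each high agent of $H$ is honest, so its ping reaches $j$ in both runs. Agent $h$ is undecided, because it could only have decided $\top$ so far. By Lemma 4, $H'$ contains every high agent of $H$.

Suppose that the new $I_j$ is not low. By (∗), $H$ contains more than $m$ high agents, or an agent $i$ with $I_i$ high. In the first case $H'$ contains more than $m$ agents with high recorded peaks. In the second case $i$ is high, so $i\in H'$, and $I'_i$ is high by the induction hypothesis (a). Either way, (∗) shows that the new $I'_j$ is not low. ∎

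**Theorem 2.** *Let the domain be single-peaked and let $n\ge2f-1$. Alg-Retract is $(c,f)$-resilient in each of the following cases: (i) $c+f<n$; (ii) $n\ge2f+1$, for every $c$; (iii) $k=2$, for every $c$.*

**Proof.** By Lemma 3 the protocol solves consensus. Fix a legal deviation, a pattern $F$ in which some colluder is correct, and a type vector in which the colluders have peak $b$. Let $x$ be the honest decision and $x'$ the decision under the deviation.

If $x=b$, nobody in the coalition gains. Assume $b<x$; the other case is symmetric, since no argument uses the value of the default peak. By single-peakedness it suffices to prove $x'\ge x$. Take the cut between $x-1$ and $x$, and let $p$ be the agent from Lemma 3(a). It is high, and therefore honest.

In cases (i) and (ii) there is a correct honest agent $h$. This follows by counting in (i), and from Lemma 3(b) in (ii). Apply Lemma 5 to the records of $h$.

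- Suppose that $h$ decides in round $X$ under the deviation. Then $I'_h=\{x'\}$. Since $x\in I_h$, the interval $I_h$ is not low. Neither is $I'_h$, so $x'\ge x$.
- Otherwise, Lemma 4 shows that every closing report received by $h$ contains $p$. Hence $x'\in I'_p$. This interval is high, so again $x'\ge x$.

In case (iii) all honest agents may crash, and we use Uniform Agreement. Here $x=2$ and $I_p=\{2\}$. By Lemma 5 with $h=p$, the interval that $p$ records for itself under the deviation is also $\{2\}$. If $p\in A_1$, it decides 2, so $x'=2$.

Otherwise $p$ crashes in round $X$ after reaching all of $A_1$. Let $F^*$ agree with $F$, except that $p$ is alive in round $X$ and delivers nothing afterwards. Under $F^*$, agent $p$ decides 2. The agents of $A_1$ receive the same messages under $F$ and $F^*$, and the same colluders are alive in each round. So they make the same decisions under both patterns, and legality under $F^*$ gives $x'=2$. ∎

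### 3.3 Protocol complexity and summary of techniques

Alg-Retract takes $2n(f+1)+3$ rounds and $O(n^3f)$ messages, each of $O(n+\log k)$ bits. Local computation is polynomial in $n$ and $\log k$.

Its resilience has three sources. A ping during the passes has a single addressee, so colluders who receive it cannot know that its sender has since crashed. By (∗), hearing from an agent matters for a cut only when that agent is on the other side. In the closing turn, where pings are broadcast, the reports are intersected, so the protocol itself makes the comparison that colluders could make privately.

The proof invokes legality only for the given pattern and for patterns obtained by cancelling or postponing a crash. Hence, under the conditions of Theorem 2, the same protocol is also $(c,f')$-resilient for every $f'\le f$. As noted in [5, Remark 6], this does not follow from the definition.

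## 4 Impossibility of resisting private channels with more crashes

Fix a $(2,f)$-resilient protocol on any domain. Until the end of the proof of Theorem 3, also fix a type vector in which every peak is one of two values $a\neq b$. Let $g(F)\in\{a,b\}$ be the decision of the honest run under $F$.

**Lemma 6.** *Let $G$ and $G'=G\cup\{(p,q,r)\}$ be patterns in both of which $p$ crashes in round $r$ and $q$ is correct. If $v_p=v_q$, then $g(G)=g(G')$.*

**Proof.** Let $p$ and $q$ collude. Before round $r$, agent $q$ knows the state of $p$, and hence what $p$ is to send it in that round. After round $r$, it knows whether $p$ has just crashed.

Consider two deviations in which both agents follow the protocol, with one exception when $p$ crashes in round $r$. In the first, $q$ continues as if $p$'s round-$r$ transmission to it had succeeded. In the second, $q$ continues as if it had failed.

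Under any pattern, each deviation reproduces an honest run for a pattern that differs at most in the triple $(p,q,r)$ and has the same faulty agents. The only possible discrepancy is that $p$ omits a decision at the end of round $r$. Both deviations are therefore legal.

The first turns the outcome under $G$ into $g(G')$, and the second turns the outcome under $G'$ into $g(G)$. If these values differ, one of them is $v_q$, and one of the deviations is a manipulation. ∎

We next show that if a small minority could win, a message between two members of the majority would have to tip the outcome.

**Definition 3.** A *$(D,t)$-pattern* is one in which the agents outside $D$ are correct and the agents in $D$ have no triples after round $t\ge0$. For such a pattern $F$ and $y\notin D$, let $F^y$ be $F$ with all triples of sender $y$ after round $t$ deleted.

A set $D$ is *split* if there are $t$, an agent $q\notin D$, and $(D,t)$-patterns $F_1,F_2$ with $g(F_1)\ne g(F_2)$, such that each agent outside $D\cup\{q\}$ has the same state at the end of round $t$ under both.

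In this situation, if $|D|<f$, then
$$g(F_1^q)=g(F_2^q).\tag{1}$$
Indeed, the agents outside $D\cup\{q\}$ start round $t+1$ in the same states and hear only from each other afterwards. There is at least one of them, because $f<n$.

**Lemma 7.** *Let $F$ be a $(D,t)$-pattern with $|D|<f$, let $y\notin D$, and suppose that $g(F)\ne g(F^y)$. Then there are $r>t$, an agent $z\notin D\cup\{y\}$, and $(D\cup\{y\},r)$-patterns $G$ and $G'=G\cup\{(y,z,r)\}$, such that $y$ crashes in round $r$ in both and $g(G)\ne g(G')$. In particular, $D\cup\{y\}$ is split.*

**Proof.** Choose $R>t$ such that some correct agent other than $y$ has decided by round $R$ under $F$. Deleting the triples of sender $y$ after round $R$ does not change the decision.

Now delete its triples of rounds $R,R-1,\dots,t+1$ one at a time. Within each round, begin with those addressed to $D\cup\{y\}$. Every intermediate set is a pattern with at most $f$ faulty agents, and the last one is $F^y$. So the deletion of some triple $(y,z,r)$ changes the decision.

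At that point the agents of $D\cup\{y\}$ deliver nothing after round $r$, so a triple addressed to one of them cannot affect a correct agent. Thus $z\notin D\cup\{y\}$. By the order of deletion, $y$ crashes in round $r$ both before and after this step. Among the correct agents, only $z$ can have different states at the end of round $r$ in the two patterns. ∎

**Lemma 8.** *If $D$ is split and $|D|<f$, then $D\cup\{y\}$ is split for every $y\notin D$.*

**Proof.** Take $t,q,F_1,F_2$ as in Definition 3. If $g(F_i)\ne g(F_i^y)$ for some $i$, apply Lemma 7. Otherwise $g(F_1^y)\ne g(F_2^y)$, and (1) gives $y\ne q$. Then $t,q,F_1^y,F_2^y$ show that $D\cup\{y\}$ is split. ∎

**Theorem 3.** *Consider a $(2,f)$-resilient protocol on any domain. If at most $f-1$ agents have peak $b$ and all the others have peak $a$, then the failure-free run decides $a$.*

**Proof.** Let $M$ be the set of agents with peak $b$, and suppose that the failure-free run decides $b$. If all of $M$ is silent from the start, the others cannot rule out that every peak is $a$. By Validity they decide $a$.

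Silence the members of $M$ from the start, one member at a time. Some step changes the decision. By Lemma 7 with $t=0$, some subset of $M$ is split. By Lemma 8, $M$ itself is split.

Take $t,q,F_1,F_2$ witnessing this. Since $|M|<f$, equation (1) holds, so $g(F_i)\ne g(F_i^q)$ for some $i$. Lemma 7 now gives a triple $(q,z,r)$ whose presence changes the decision, where $q$ crashes in round $r$ in both patterns and $z\notin M$ is correct. Both $q$ and $z$ have peak $a$. This contradicts Lemma 6. ∎

We use the Gibbard–Satterthwaite theorem [8, 14] in the following form. Let a map send profiles of strict orders on a finite set of at least three values onto that set. If no agent can ever obtain a strictly better value by misreporting its order, then the map always selects the peak of one fixed agent.

**Corollary 9.** *Suppose that a domain admits a $(2,f)$-resilient protocol.*

*(a) Then $n\ge2f-1$.*

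*(b) If the domain is unrestricted and $k\ge3$, then $f=1$.*

*(c) If the domain contains types with peaks $x,y,z$ that rank these values as $x\succ y\succ z$, $y\succ z\succ x$ and $z\succ x\succ y$, then $n\ge3f-2$.*

**Proof.** (a) Otherwise divide $\Pi$ into two sets of size at most $f-1$ and give them different peaks. By Theorem 3, each of the two peaks must be decided.

For (b) and (c), let $\varphi$ map a type vector to its failure-free decision. Acting as another type is legal, so no agent can improve $\varphi$ by misreporting.

(b) By Validity, $\varphi$ is onto $V$. It therefore always selects the peak of one agent $d$. Give $d$ the peak $b$ and all the others a different peak $a$. If $f\ge2$, Theorem 3 says that $a$ is decided, a contradiction.

(c) Suppose that $n\le3f-3$. Divide $\Pi$ into three sets of size at most $f-1$, and give them the three types. By Validity and cyclic symmetry, we may assume that $\varphi$ selects $x$. Change the agents of the second type to the third type, one at a time. The decision stays in $\{x,y,z\}$, and the second type ranks $x$ last among these. So any change of decision would be a profitable misreport, and the decision stays $x$. At the end at most $f-1$ agents have peak $x$ and the rest have peak $z$, contrary to Theorem 3. ∎

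Part (c) shows that a single cyclic triple of preferences lowers the tolerable fraction of crashes from one half to at most about one third.

**Theorem 4.** *Let $c\ge2$, $1\le f\le n-1$ and $k\ge2$. On the unrestricted domain, a consensus protocol that is $(c,f)$-resilient against colluders with private channels exists if and only if $f=1$, or $k=2$ and $n\ge2f-1$.*

**Proof.** Sufficiency follows from Theorem 1 and Theorem 2(iii). A $(c,f)$-resilient protocol is $(2,f)$-resilient, so necessity follows from Corollary 9(a) and (b). ∎

## 5 Conclusion and future directions

Private channels forbid decisive messages between allies. With two or more crashes this excludes dictatorship, and with it the unrestricted domain on three or more values. Majority and median rules remain implementable while up to about half of the agents crash. On the unrestricted domain the size of the coalition does not matter: whenever two colluders can be resisted, so can any number.

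Three questions remain.

1. For single-peaked domains with $k\ge3$ and $f\ge2$, we have not settled $n\in\{2f-1,2f\}$ with $c\ge n-f$. There every honest agent may crash, and our argument through an early decision uses $k=2$.
2. Alg-Retract needs $O(nf)$ rounds because agents take turns. We do not know whether $O(f)$ rounds suffice against private channels.
3. Corollary 9(c) shows that the threshold depends on the domain. We do not know whether $3f-2$ agents suffice for the domain consisting of the three cyclic types, or which thresholds other domains can have.
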